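# The Limits of Tensorization for Joint Low-Rank Factorizations with Shared and Unshared Components

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $N$ matrices of full column rank whose column spaces share $R$ vectorized rank-one $I\times J$ matrices. Let $c$ be the sum of the codimensions of these spaces, with $R\le IJ-c$. The shared components are generically unique when $c\ge I+J-1$, but known guarantees for algebraic algorithms of bounded tensor order require $c$ to be proportional to $IJ$. We prove that basis-independent linear algebra cannot close this gap. Let $\kappa=IJ/c$, and assume that each codimension is at least $(I+J)/(8N)$. Up to order $\delta\kappa/\sqrt{\log\kappa}$, where $\delta>0$ depends only on $N$, all equivariant polynomial matrices built from generic data with $R$ shared components are simultaneously equivalent to those built from generic data with none. Moreover, no number of rounds of equivariant subspace computations of that order can detect a shared component. Order $3\kappa+2$ suffices for detection when $c\ge I+J-1$, so the bound is tight up to a factor $O(\sqrt{\log\kappa})$. The results cover the canonical polyadic decomposition with a nonsingular third factor and use no complexity assumption. They do not cover methods that select particular slices or rely on an inner product.**

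***Index Terms*—Coupled decompositions, canonical polyadic decomposition (CPD), shared components, tensorization, lower bounds.**

## I. Introduction

Many uniqueness conditions for the Canonical Polyadic Decomposition (CPD) come with an algorithm. One builds a large matrix from products of data entries, computes its null space, and extracts the factors by an EigenValue Decomposition (EVD) [1], [2]. Sørensen and Sidiropoulos [3] brought this approach to data fusion, where data sets have both shared and unshared components; see also [4], [5]. They showed that exploiting the rank-one structure of the shared components goes beyond plain subspace intersection. They also remarked that their condition can be improved by tensorization, that is, by using products of higher order.

This paper asks how far such improvements can go. Let $c$ be the total codimension of the column spaces of $N$ data matrices in $\mathbb C^{IJ}$. Uniqueness needs only $c\ge I+J-1$. Could a better tensorization of moderate order, perhaps applied in many rounds, come close to this limit?

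We show that it cannot, as long as the method commutes with changes of basis. Suppose that there are at most $IJ-c$ shared components and that each codimension is at least $(I+J)/(8N)$. Put $\kappa=IJ/c$. Up to order $\delta\kappa/\sqrt{\log\kappa}$, such a method behaves on generic data with shared components exactly as it does on generic data without any (Theorems 1 and 2). This order is nearly optimal for detection (Proposition 1). For $I=J$ and equally sized data sets at the uniqueness limit, the order must grow at least like $I/\sqrt{\log I}$.

Section II defines the model and the class of methods, and Section III contains the proofs. We first review related results.

### A. Algorithms and earlier lower bounds

Johnston, Lovitz and Vijayaraghavan [6] recover generic rank-one matrices planted in a subspace of dimension about $IJ/4$. Dastidar, Weicht and Wein [7] raised this to about $IJ/2$ and showed that the algorithm fails beyond about $IJ/\sqrt2$. Derksen, Johnston and Lovitz [8] certify at bounded order that a generic subspace of dimension $(1-\varepsilon)IJ$ contains no rank-one matrix. The cost of a particular family of Macaulay matrices for the CPD is analyzed in [9].

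The known limitations for whole classes of methods are of a different kind. The barriers in [10], [11] concern matrices that are linear in the tensor, and nonlinear equivariant flattenings escape the cactus barrier [12]. Kothari, Moitra and Wein [13] treat polynomial flattenings under a rank additivity hypothesis, for ranks above a multiple of the largest dimension. They note that nonadditive behavior is not ruled out. Hsieh and Kothari [14] give evidence for a tradeoff like ours for random polynomial systems, in the low-degree model, which does not capture exact null space computations. Our bound assumes symmetry, in the spirit of [15], but it allows nonlinear matrices, arbitrary rank behavior and arbitrarily many rounds.

Three ideas in the proof come from elsewhere. Comparing two inputs through simultaneous equivalence resembles the invertible-map games of [16]. The induction in Section III-B follows the theory of Reedy and triangular categories [17], [18]. The positivity argument in Section III-C is in the style of Garland's method [19].

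## II. Joint low-rank factorizations and tensorization methods

Let $V=\mathbb C^I$ and $W=\mathbb C^J$ with $I,J\ge2$. We observe

$$\mathbf X^{(n)}=[\mathbf A\odot\mathbf B,\ \mathbf M^{(n)}]\,\mathbf C^{(n)T}\in\mathbb C^{IJ\times K_n},\qquad 1\le n\le N. \tag{1}$$

The $R$ columns $\mathbf a_r\otimes\mathbf b_r$ of $\mathbf A\odot\mathbf B$ are shared. The matrices $\mathbf M^{(n)}$ are unshared and unstructured, and the matrices $\mathbf C^{(n)}$ are nonsingular. Put

$$c_n=IJ-K_n,\qquad c=c_1+\dots+c_N,\qquad \kappa=IJ/c .$$

We assume $c_n\ge1$ and $0\le R\le IJ-c$. Data are *generic* if the factors in (1) lie in a suitable nonempty Zariski-open set.

For $N=2$ this is the model of [3]. The bound on $R$ then says that $[\mathbf A\odot\mathbf B,\mathbf M^{(1)},\mathbf M^{(2)}]$ has at least as many columns as rows. It therefore includes all sizes at which plain subspace intersection generically fails. For $N=1$ and $R=K_1$, the model is a CPD with nonsingular third factor.

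For generic data, $L=\bigcap_n\operatorname{range}(\mathbf X^{(n)})$ is a generic subspace of codimension $c$ containing the shared components. If $c\ge I+J-1$, these are its only rank-one elements up to scaling, by the generalized trisecant lemma (see [7, Sec. 1]).

We consider two classes of methods.

*1) Tensorizations:* Regard $\mathbf X^{(n)}$ as an element of $V\otimes W\otimes Z_n$, where $Z_n=\mathbb C^{K_n}$. Let $H$ and $H'$ be tensor products of at most $k$ factors, each being one of $V,W,Z_1,\dots,Z_N$ or a dual. A *tensorization of order $k$* is a polynomial map $\mathbf Q$ from data tuples $\mathbf X$ to $\operatorname{Hom}(H,H')$ such that

$$\mathbf Q(g\mathbf X)=g\,\mathbf Q(\mathbf X)\,g^{-1}\quad\text{for all }g\in GL(V)\times GL(W)\times\textstyle\prod_nGL(Z_n).$$

Examples are the matrices of polarized minors in [1], [2] and the Kronecker–Koszul flattenings in [12].

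*2) Subspace procedures:* A *subspace procedure of order $k$* performs finitely many steps. Each step stores a subspace of a finite direct sum of tensor products, each having at most $k$ factors from $V,W,V^*,W^*$. The stored subspace may be

- zero, the whole space, or $\operatorname{range}(\mathbf X^{(n)})\subseteq V\otimes W$;
- a sum, intersection, annihilator or tensor product of stored subspaces;
- the image or preimage of a stored subspace under a $GL(V)\times GL(W)$-equivariant linear map.

The choice of each step may depend on the dimensions found so far. There is no bound on the number of steps or summands.

For example, the null space in [3, Theorem 3] is naturally isomorphic to $\operatorname{Sym}^2L\cap(\operatorname{Sym}^2V\otimes\operatorname{Sym}^2W)$, which is computed at order four. The method succeeds when this space equals $\operatorname{span}\{(\mathbf a_r\otimes\mathbf b_r)^{\otimes2}\}$, and only then is an EVD applied.

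## III. The order needed to detect shared components

We first define a property of third-order tensors called exactness, and show that exact tensors of the same size cannot be told apart. We then show that the linear equations of the column spaces in (1) generically form an exact tensor, whatever the value of $R$.

### A. Diagrams and exactness

Let $\mathcal F\in E_1\otimes E_2\otimes E_3$, where each $E_i$ is a given direct sum of nonzero coordinate spaces, called the *parts* of mode $i$. A *leg* is a tensor factor that is either a part (a positive leg) or the dual of a part (a negative leg). A *word* $w$ is a finite set of legs, and $H_w$ is their tensor product. The word $w^*$ is obtained by dualizing all legs.

A *diagram* $d:v\to w$ is a partition of $v^*\sqcup w$ into blocks of two kinds: a part together with its dual, or three positive legs, one of each mode. Placing an identity matrix on each pair and the corresponding component of $\mathcal F$ on each triple defines a map $\mathcal F(d):H_v\to H_w$. The transpose of this map is given by a diagram $w^*\to v^*$.

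All legs of a triple are positive, so composition never contracts two triples with each other. Hence $\mathcal F(d')\mathcal F(d)=\lambda\mathcal F(d'')$, where the diagram $d''$ and the scalar $\lambda$ do not depend on $\mathcal F$.

A *pattern* $\pi$ of $w$ is a collection of disjoint blocks of legs of $w$, of the following kinds:

- a *cup*: a part and its dual;
- a *fork*: two positive legs of different modes, with a choice of a part of the third mode;
- a *triple*: three positive legs, one of each mode.

The word $w/\pi$ is obtained by deleting the cups and triples and replacing each fork by one *hidden* leg, dual to its chosen part. Inserting identities on the cups and $\mathcal F$ on the forks and triples gives a map $u_\pi:H_{w/\pi}\to H_w$. An *atom* is a pattern consisting of one cup or one fork.

Write $\pi\ge\pi'$ if each block of $\pi'$ is either a block of $\pi$, or a fork inside a triple of $\pi$ whose third leg is the chosen part. A hidden leg is negative, so the only block it can join is a cup, and this turns its fork into a triple. Thus the patterns of $w/\pi'$ correspond, by composition, to the patterns $\pi\ge\pi'$ of $w$.

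Two distinct atoms $e,f$ have a common upper bound exactly when they are disjoint or are forks of one triple. They then have a least one, $e\vee f$. Summing over these pairs gives a complex

$$\bigoplus_{\{e,f\}}H_{w/(e\vee f)}\xrightarrow{\ \partial\ }\bigoplus_eH_{w/e}\xrightarrow{\ \sum u_e\ }H_w, \tag{2}$$

where $\partial$ sends a vector to its insertion in $H_{w/e}$ minus its insertion in $H_{w/f}$. We call $\mathcal F$ *$K$-exact* if (2) is exact in the middle whenever $|w|\le K$. This says that the ranks of the two maps add up to the middle dimension, which is a Zariski-open condition.

Let $P_w$ be the orthogonal complement of $\sum_e\operatorname{range}(u_e)$ in $H_w$. If $\mathcal F$ is $K$-exact, then

$$\textstyle\sum_\pi u_\pi:\ \bigoplus_\pi P_{w/\pi}\longrightarrow H_w\quad\text{is bijective for }|w|\le K, \tag{3}$$

where the empty pattern is included. Indeed, by induction $H_{w/e}\cong\bigoplus_{\pi\ge e}P_{w/\pi}$, and likewise for $e\vee f$. The middle term of (2) thus has one copy of $P_{w/\pi}$ for every atom $e\le\pi$, and the image of $\partial$ is spanned by the differences of these copies. So the cokernel of $\partial$ is $\bigoplus_{\pi\ne\emptyset}P_{w/\pi}$. By exactness it maps isomorphically onto $P_w^\perp$, which proves (3).

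### B. Exact tensors are equivalent

Let $\mathcal F$ and $\mathcal F'$ be $K$-exact with the same parts. An *equivalence of level $j$* is a family of invertible maps $\Phi_w$ of $H_w$, $|w|\le j$, such that

$$\mathcal F'(d)\,\Phi_v=\Phi_w\,\mathcal F(d)\quad\text{for all }d:v\to w\text{ with }|v|,|w|\le j. \tag{4}$$

We start with $\Phi_\emptyset=1$ and extend an equivalence of level $j-1$ to level $j\le K$.

Fix $w$ with $|w|=j$. Suppose that a diagram $d:v\to w$ has a block with more legs in $w$ than in $v^*$. Then it factors through $u_e$ for some atom $e$. This applies whenever $|v|<j$. It also applies when $|v|=j$, unless $d$ merely relabels legs.

Let $S\subseteq H_w$ be the sum of the images of all diagrams from shorter words. Let $O\subseteq H_w$ be the intersection of the kernels of all diagrams to shorter words. Define $S'$ and $O'$ in the same way for $\mathcal F'$.

By exactness, $S$ is the cokernel of $\partial$ in (2), and $\partial$ involves only shorter words. The given equivalence therefore induces an isomorphism $\alpha:S\to S'$ with

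$$\alpha\,\mathcal F(d)=\mathcal F'(d)\,\Phi_v\qquad(d:v\to w,\ |v|<j).$$

The inverse transposes of the $\Phi_v$ also form an equivalence. Applying the same argument to $w^*$ and transposing gives an isomorphism $\beta:H_w/O\to H_w/O'$ with

$$\mathcal F'(d)\,\beta=\Phi_v\,\mathcal F(d)\qquad(d:w\to v,\ |v|<j).$$

A composite $v_1\to w\to v_2$ between shorter words already satisfies (4). Consequently, $\alpha x+O'=\beta(x+O)$ for $x\in S$.

All these spaces and maps respect the finite group $\Sigma$ that permutes equal legs of $w$. Choose $\Sigma$-stable decompositions

$$O=(S\cap O)\oplus O_0,\qquad O'=(S'\cap O')\oplus O_0',\qquad H_w=S\oplus O_0\oplus Q .$$

Lift $\beta|_Q$ to a $\Sigma$-equivariant map $Q\to H_w$. Since $\beta$ maps $(S+O)/O$ onto $(S'+O')/O'$, the lift is injective, and its image $Q'$ satisfies $H_w=S'\oplus O_0'\oplus Q'$. Comparing characters shows that $O_0\cong O_0'$ as $\Sigma$-modules.

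Define $\Phi_w$ by $\alpha$ on $S$, by such an isomorphism on $O_0$, and by the lift on $Q$. It extends $\alpha$, induces $\beta$ and commutes with $\Sigma$. Transport it to the relabelings of $w$. Relation (4) now holds for relabelings and for diagrams to or from shorter words. Every other diagram between words of length $j$ factors through a shorter word, so (4) holds at level $j$.

If neither $w$ nor $w^*$ has an atom, then $S=0$ and $O=H_w$, and we may take $\Phi_w$ to be the identity. We have proved the following.

**Lemma 1:** Any two $K$-exact tensors with the same parts have an equivalence of level $K$. It can be chosen to be the identity on every $H_w$ for which neither $w$ nor $w^*$ has an atom. Every equivalence of lower level extends to level $K$.

### C. Gaussian tensors are exact

Fix an integer $D\ge1$. Suppose that each mode has at most $D$ parts, with dimensions between $m$ and $Dm$. Let $\mathcal G$ have independent standard complex Gaussian entries, and let $|w|\le K\le m/(10D)$.

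*1) Reduction to one leg:* Put $\iota_e=u_e/\sqrt{\nu_e}$. For a cup, $\nu_e$ is the dimension of one of its legs. For a fork, it is the product of the dimensions of its two legs. For atoms $e,f$ with a common leg, direct calculation gives three cases for $\mathbb E\langle\iota_ex,\iota_fy\rangle$.

(a) If $e=f$, it equals $\langle x,y\rangle$.

(b) If $e\ne f$ are forks of one triple, it equals $\langle\operatorname{tr}x,\operatorname{tr}y\rangle$. Here $\operatorname{tr}$ contracts the hidden leg with the remaining leg of the triple and divides by the square root of their dimension.

(c) Otherwise its modulus is at most $\|x\|\|y\|/m$. It is nonzero only for two cups, or for two forks that use the same parts in the same roles. In both cases $\mathbb E\iota_e^*\iota_f$ is a relabeling divided by the dimension of a leg.

For a leg $t$, let $\Gamma_t=[\iota_e^*\iota_f]$ be the block matrix indexed by the at most $DK$ atoms containing $t$. Put $\eta=\max_t\|\Gamma_t-\mathbb E\Gamma_t\|$. We claim that (2) is exact if $\eta\le1/5$.

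Rescale the middle term of (2) so that its last map is $\sum\iota_e$. Let $y=(y_e)$ lie in the kernel and be orthogonal to the image of $\partial$. For disjoint $e,f$, orthogonality says that $u_f^*y_e$ is a positive multiple of $u_e^*y_f$. Hence

$$\langle u_ey_e,u_fy_f\rangle=\langle u_f^*y_e,u_e^*y_f\rangle\ge0 .$$

In case (b), orthogonality says that $\operatorname{tr}y_e$ is a positive multiple of $\operatorname{tr}y_f$. So the corresponding block of $\mathbb E\Gamma_t$ also contributes a nonnegative amount.

The sum over all pairs of atoms with a common leg is the sum of the quadratic forms of the $\Gamma_t$, minus one principal subform for each pair of legs. Replacing these blocks by their expectations changes the sum by at most $3\eta\|y\|^2$. Each atom meets at most $2DK$ others, so

$$0=\Big\|\sum_e\iota_ey_e\Big\|^2\ge\Big(1-\frac{2DK}m-3\eta\Big)\|y\|^2 .$$

Thus $y=0$, which proves the claim.

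We will also need the bound $\|\mathbb E\Gamma_t\|\le3$. Cases (a) and (c) contribute at most $1+DK/m$. The adjoints of the maps $\operatorname{tr}$ at one hidden leg are isometries whose pairwise products have norm at most $1/m$. By Cauchy–Schwarz, case (b) therefore contributes at most $1+K/m$.

*2) Bounding the fluctuation:* We work with vector-valued polynomials in the entries $g_\omega$ of $\mathcal G$ and their conjugates, with the Gaussian $L^2$ inner product. Let $a_\omega=\partial/\partial g_\omega$ and $b_\omega=\partial/\partial\bar g_\omega$ be the usual annihilation operators. Then

$$g_\omega=a_\omega^*+b_\omega,\qquad[a_\omega,a_{\omega'}^*]=[b_\omega,b_{\omega'}^*]=\delta_{\omega\omega'} .$$

On polynomials of degree at most $q$, both $\sum a_\omega^*a_\omega$ and $\sum b_\omega^*b_\omega$ have norm at most $q$.

Let the pairs $(s,j)$ index distinct entries, where $j$ takes at most $Dm$ values. For polynomials $y_j$ of degree at most $q$, we have

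$$\sum_s\Big\|\sum_ja_{sj}y_j\Big\|^2\le(Dm+q)\sum_j\|y_j\|^2, \tag{5}$$

and the same holds with $b$ in place of $a$. To see this, bound the adjoint. For $x_s$ of degree at most $q$, the commutation rule and Cauchy–Schwarz give

$$\sum_j\Big\|\sum_sa_{sj}^*x_s\Big\|^2\le Dm\|x\|^2+\sum_{j,s,s'}\langle a_{s'j}x_s,a_{sj}x_{s'}\rangle\le(Dm+q)\|x\|^2 .$$

Fix $t$ and put $\rho=(Dm+q)/m^2$ and $\theta=\sqrt{DK\rho}$. Assume $\theta\le1$. Write $\iota_e=\iota_e^++\iota_e^-$, where for a fork the two terms replace $g$ by $a^*$ and by $b$. For a cup, set $\iota_e^-=0$. By (5), the block row $[\iota_e^-]_{e\ni t}$ has norm at most $\theta$ in degree at most $q$.

Next, let $x,y$ have degree at most $q$, and let $e,f$ contain $t$. We show that

$$\big|\langle\iota_e^+x,\iota_f^+y\rangle-\langle x,(\mathbb E\iota_e^*\iota_f)y\rangle\big|\le\rho\|x\|\|y\|. \tag{6}$$

Let $i$ index the leg $t$, let $j,j'$ index the other legs of $e,f$, and let $\ell,\ell'$ index their hidden legs. Uninvolved legs are suppressed.

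For two forks, the commutator produces exactly the expectation in (6). Before normalization, the remainder is

$$\sum_{i,\ell,\ell'}\Big\langle\sum_{j'}a_{ij'\ell'}x_{\ell j'},\ \sum_ja_{ij\ell}\,y_{\ell'j}\Big\rangle\qquad\text{or}\qquad\sum_{i,j,\ell,\ell'}\langle a_{ij\ell'}x_\ell,\ a_{ij\ell}\,y_{\ell'}\rangle,$$

according as the forks share one leg or two. These are bounded in modulus by $(Dm+q)\|x\|\|y\|$ and $q\|x\|\|y\|$, and the normalizing factor is at most $m^{-2}$.

For a cup $e$ and a fork $f$, the expectation vanishes. The unnormalized inner product is $\sum_{i,\ell'}\langle\sum_{j'}a_{ij'\ell'}x_{j'},y_{\ell'i}\rangle$, so (5) gives the constant $\sqrt{Dm+q}/m^{3/2}\le\rho$. For two cups the difference in (6) is zero. This proves (6).

It follows that the Gram form of $[\iota_e^+]_{e\ni t}$ is within $\theta^2$ of $\mathbb E\Gamma_t$, so this block row has norm at most $2$. The form of $\Delta=\Gamma_t-\mathbb E\Gamma_t$ is therefore bounded by $\theta^2+4\theta+\theta^2\le6\theta$ in degree at most $q$.

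Multiplication by $\Delta$ raises degrees by at most two. Take $q=2p$ and apply $\Delta$ a total of $p$ times to each constant basis vector. This gives

$$\mathbb E\|\Delta\|^{2p}\le\mathbb E\operatorname{trace}\Delta^{2p}\le DK(Dm)^K(6\theta)^{2p}.$$

Up to relabeling there are at most $K(7D)^K$ pairs $(w,t)$. If $\theta\le1/60$, the probability that $\eta>1/5$ for some word is thus at most $(28D^3m)^K4^{-p}$. This is less than one for $p=\lceil K\log(28D^3m)\rceil$. With this choice, $\theta^2$ is at most a constant, depending on $D$, times $K/m+K^2\log m/m^2$. We obtain Lemma 2.

**Lemma 2:** For every $D$ there is $\delta_0>0$ with the following property. If $m\ge2$, each mode has at most $D$ parts of dimensions in $[m,Dm]$, and $K\le\delta_0m/\sqrt{\log m}$, then $\mathcal G$ is $K$-exact with positive probability.

### D. An exact tensor with many rank-one null vectors

Now take $E_1=V^*$ and $E_2=W^*$ as single parts, and let $E_3$ have the parts $\mathbb C^{c_1},\dots,\mathbb C^{c_N}$. A tensor $\mathcal F$ is then a list of linear maps $F_n:V\otimes W\to\mathbb C^{c_n}$. We construct an exact one whose common null space is spanned by rank-one matrices. Assume that

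$$c_n\ge\frac{I+J}{8N}\quad(1\le n\le N), \tag{7}$$

and that $m=\lfloor\kappa/(512N^2)\rfloor$ is at least two.

*1) Construction:* Put $m'=8Nm$ and

$$I'=\lfloor I/m'\rfloor,\qquad J'=\lfloor J/m'\rfloor,\qquad c_n'=\lfloor c_n/m\rfloor,\qquad c'=\textstyle\sum_nc_n' .$$

By (7), $\kappa\le8\min(I,J)$, so $I',J'\ge8$. Also $I'J'\ge IJ/(4m'^2)\ge2c/m\ge2c'$. Together with (7), this gives

$$c_n'\ge I'+J',\qquad I'J'-c'\ge I'+J'. \tag{8}$$

Cut $V^*$ into $I'$ coordinate *slabs*, all of dimension $m'$ except the last, whose dimension is in $[m',2m')$. Cut $W^*$ in the same way. Cut each $\mathbb C^{c_n}$ into $c_n'$ slabs, using $m$ in place of $m'$. Within each mode, give every last slab its own *sort*, and give all other slabs one common sort.

Let $\mathcal G$ be a $K$-exact tensor from Lemma 2, with $D=16N$, having one part of the appropriate dimension for each sort.

Choose a generic basis of $\mathbb C^{I'}\otimes\mathbb C^{J'}$ consisting of rank-one tensors $\xi_s\otimes\zeta_s$. Let $\mathbf h_1,\dots,\mathbf h_{c'}$ be the first $c'$ matrices of the dual basis, so that $\xi_s^T\mathbf h_\gamma\zeta_s=\delta_{s\gamma}$. Number the slabs of mode three by $\gamma=1,\dots,c'$, and let $\mathcal C_n$ index those in $\mathbb C^{c_n}$.

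For slabs $\alpha,\beta,\gamma$, define the $(\alpha,\beta,\gamma)$ block of $\mathcal F$ to be $(\mathbf h_\gamma)_{\alpha\beta}$ times the component of $\mathcal G$ belonging to their three sorts. Apart from the last slabs, $\mathcal F$ is a Kronecker product.

*2) Rigidity of the coefficients:* Fix $n$. We claim that

$$\mathbf Y_1\mathbf h_\gamma+\mathbf h_\gamma\mathbf Y_2^T\in\operatorname{span}(\mathbf h_1,\dots,\mathbf h_{c'})\ \text{ for all }\gamma\in\mathcal C_n\quad\Longrightarrow\quad\mathbf Y_1,\mathbf Y_2\text{ are scalar.} \tag{9}$$

For $s>c'$, the hypothesis says that the $\mathbf h_\gamma$ with $\gamma\in\mathcal C_n$ annihilate

$$\mathbf Y_1^T\xi_s\otimes\zeta_s+\xi_s\otimes\mathbf Y_2^T\zeta_s .$$

This tensor is therefore a combination of $\xi_s\otimes\zeta_s$ and $I'J'-c_n'-1$ other basis elements. It also lies in $\mathbb C^{I'}\otimes\zeta_s+\xi_s\otimes\mathbb C^{J'}$, which has dimension $I'+J'-1$. By (8) and genericity, those other basis elements are independent modulo this space. So the tensor is a multiple of $\xi_s\otimes\zeta_s$, and $\xi_s,\zeta_s$ are eigenvectors of $\mathbf Y_1^T,\mathbf Y_2^T$. By (8) there are more than $\max(I',J')$ such generic eigenvectors, which proves (9).

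*3) Exactness:* Fix a word $w$ for $\mathcal F$ with $|w|\le K$. Choosing a slab for every leg splits $H_w$ into spaces of words for $\mathcal G$. Formula (3) for $\mathcal G$ splits these further into spaces $P$. Decompose all three terms of (2) in this way.

A cup of $\mathcal F$ is a sum of cups of $\mathcal G$. A fork of $\mathcal F$ is a combination of forks of $\mathcal G$ with coefficients $(\mathbf h_\gamma)_{\alpha\beta}$. Hence the maps in (2) act by scalars between copies of the same space $P$.

Each summand determines a partition of $w$ into the blocks of its $\mathcal G$-pattern and singletons. For a summand of $H_{w/e}$ or $H_{w/(e\vee f)}$, we first compose its pattern with $e$ or $e\vee f$. The maps in (2) preserve this partition and the sorts of the legs on which $P$ lives. Once these are fixed, the last map of (2) is the identity of $P$ tensored with a map

$$\bigoplus_b\Big(\Lambda_b'\otimes\bigotimes_{b'\ne b}\Lambda_{b'}\Big)\longrightarrow\bigotimes_b\Lambda_b \tag{10}$$

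induced by maps $\varphi_b:\Lambda_b'\to\Lambda_b$. Here $b$ runs over the blocks. The space $\Lambda_b$ has a basis indexed by the admissible choices of slabs for the legs in $b$. The space $\Lambda_b'$ is the direct sum, over all atoms $e$ with legs in $b$, of the corresponding spaces in $w/e$.

Splitting each $\Lambda_b$ into the image of $\varphi_b$ and a complement shows that the kernel of (10) has two kinds of generators. The first kind is the difference of the two ways of applying $\varphi_b$ or $\varphi_{b'}$ to an element with factors in $\Lambda_b'\otimes\Lambda_{b'}'$. These are images under $\partial$ coming from disjoint atoms. The second kind comes from the kernels of the $\varphi_b$, which we now determine.

- If $b$ contains no atom of $\mathcal F$, then $\Lambda_b'=0$.
- If $b$ is a cup of $\mathcal F$, then $\varphi_b$ sends $1\in\mathbb C$ to an identity matrix, and is injective.
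- If $b$ is a fork, then $\varphi_b$ sends hidden slabs to slices of the array $(\mathbf h_\gamma)_{\alpha\beta}$. In mode three these slices are independent by construction. In modes one and two, with $\gamma\in\mathcal C_n$, a dependence would give a rank-one $\mathbf Y_1$ or $\mathbf Y_2$ contradicting (9). So $\varphi_b$ is injective.
- If $b$ is a triple with third leg $\mathbb C^{c_n}$, then $\Lambda_b'$ consists of sort-preserving matrices $(\mathbf Y_1,\mathbf Y_2,\mathbf Y_3)$, where $\mathbf Y_3$ is $c_n'\times c'$. Their image is $\big(\mathbf Y_1\mathbf h_\gamma+\mathbf h_\gamma\mathbf Y_2^T+\sum_{\gamma'}(\mathbf Y_3)_{\gamma\gamma'}\mathbf h_{\gamma'}\big)_{\gamma\in\mathcal C_n}$. By (9), a kernel element has $\mathbf Y_1=\lambda_1\mathbf I$, $\mathbf Y_2=\lambda_2\mathbf I$ and $(\mathbf Y_3)_{\gamma\gamma'}=-(\lambda_1+\lambda_2)\delta_{\gamma\gamma'}$. These elements are images under $\partial$ coming from pairs of forks of the triple.

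Thus $\mathcal F$ is $K$-exact.

*4) The null space:* Let $\bar E$ be the sum of the mode-three parts of $\mathcal G$. Let $g(x\otimes y)\in\bar E$ denote contraction with $\mathcal G$ in the first two modes. We have $2\dim\bar E\le m'$, so we may assume the following almost sure property. For any two distinct coordinate vectors $x,x'$ dual to mode one, the map

$$y\mapsto\big(g(x\otimes y),\,g(x'\otimes y)\big)\in\bar E\oplus\bar E \tag{11}$$

is surjective on the dual of each mode-two part.

First, the kernel of $g$ on one pair of parts is spanned by rank-one matrices. Let $\sum_ix_i\otimes y_i$ be in this kernel, where the $x_i$ are the coordinate vectors. For $i\ge2$, (11) provides a kernel element $(x_1+x_i)\otimes y$ with $g(x_i\otimes y)=g(x_i\otimes y_i)$. After these are subtracted, every remaining term $x_i\otimes y_i$ lies in the kernel.

Next, apply $g$ to each $(\alpha,\beta)$ block of a matrix in $V\otimes W$. This defines a map $\hat g:V\otimes W\to\mathbb C^{I'}\otimes\mathbb C^{J'}\otimes\bar E$, whose kernel is spanned by rank-one matrices. The space $\bigcap_n\ker F_n$ is the preimage under $\hat g$ of the span of the tensors $\xi_s\otimes\zeta_s\otimes z$, where $z$ lies in one part of $\bar E$ and $s$ is not the number of a slab of that sort.

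Each such tensor has a rank-one preimage. By (11), there are vectors $x_\sigma,y_\tau$, one for each of the two sorts of modes one and two, with $g(x_\sigma\otimes y_\tau)=z$ for all $\sigma,\tau$. Writing $\sigma(\alpha),\tau(\beta)$ for the sorts of the slabs, a preimage is

$$\big((\xi_s)_\alpha\,x_{\sigma(\alpha)}\big)_\alpha\otimes\big((\zeta_s)_\beta\,y_{\tau(\beta)}\big)_\beta .$$

Finally, $m$ is comparable to $\kappa$, and a small constant in the bound below forces $m\ge2$. This completes the proof of Lemma 3.

**Lemma 3:** For every $N$ there is $\delta_1>0$ such that, if (7) holds, $\kappa\ge2$ and $2\le K\le\delta_1\kappa/\sqrt{\log\kappa}$, then some $K$-exact tensor $\mathcal F=(F_1,\dots,F_N)$ has $\bigcap_n\ker F_n$ spanned by rank-one matrices.

### E. Combination of the constructions

Put $\delta=\delta_1/6$. Assume (7) and

$$\kappa\ge2,\qquad2\le k\le\delta\kappa/\sqrt{\log\kappa}. \tag{12}$$

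To data $\mathbf X$ of full column rank, associate $\mathcal F=(F_n)$ with $\ker F_n=U_n:=\operatorname{range}(\mathbf X^{(n)})$. Exactness does not depend on the choice of the $F_n$. Locally they can be chosen as rational functions of $\mathbf X$, so exactness is a Zariski-open condition on the factors in (1).

Take the $6k$-exact tensor of Lemma 3. Exactness for $V^*\otimes W^*$ says that its $c$ equations are independent. Its null space therefore has a basis of $IJ-c$ rank-one matrices. Choose $R$ of them as shared components, and extend them to a basis of each $\ker F_n$. This is an instance of (1). Hence *generic data give a $6k$-exact tensor for every $0\le R\le IJ-c$*.

Let $\mathbf X$ and $\mathbf X'$ be two such data sets, and let $\Phi$ be the equivalence of level $6k$ from Lemma 1. It is the identity on $V^{\otimes p}$ and on $W^{\otimes p}$.

*1) Tensorizations:* The first fundamental theorem for the general linear group states that invariant mixed tensors are spanned by complete contractions [20, Sec. 5.3]. After polarization, it shows that a tensorization is a linear combination of diagrams of $\mathbf X\in V\otimes W\otimes\bigoplus_nZ_n$.

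A diagram $v\to w$ can be evaluated by inserting all its blocks and then contracting $v$ with $v^*$. It is therefore enough to handle four elementary maps on words of length at most $3k$: relabeling, contraction, insertion of an identity, and insertion of $\mathbf X^{(n)}$.

Given such a word $w$, replace each leg $Z_n^*$ by the pair $V,W$ and each leg $Z_n$ by the pair $V^*,W^*$. This gives a word $\hat w$ for $\mathcal F$ of length at most $6k$. Let $\mathcal U_w\subseteq H_{\hat w}$ be the subspace in which every pair of the first type lies in its $U_n$. Let $\mathcal O_w$ be the sum of the subspaces in which one pair of the second type lies in its annihilator $U_n^\perp$. The matrix $\mathbf X^{(n)}$ identifies $Z_n^*$ with $U_n$, and its transpose identifies $(V\otimes W)^*/U_n^\perp$ with $Z_n$. Therefore

$$H_w\cong(\mathcal U_w+\mathcal O_w)/\mathcal O_w .$$

The space $\mathcal U_w$ is an intersection of kernels of diagrams of $\mathcal F$, and $\mathcal O_w$ is a sum of images. So $\Phi_{\hat w}$ carries them to their counterparts for $\mathbf X'$, and induces an invertible map of $H_w$.

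On representatives in $\mathcal U_w$, each elementary map is induced by a diagram without triples. This is clear for relabelings, contractions, and the identities of $V$ and $W$. Both $\mathbf X^{(n)}$ and the identity of $Z_n^*$ are represented by the identity of $V\otimes W$. For the latter, note that this identity equals a projector onto $U_n$ modulo $(V\otimes W)\otimes U_n^\perp$. Since $\Phi$ commutes with diagrams without triples, we have proved our first main result.

**Theorem 1:** For every $N$ there is $\delta>0$ with the following property. Assume (7) and (12). Let $\mathbf X$ and $\mathbf X'$ be generic data (1) of the same sizes, with any numbers $R,R'\in\{0,\dots,IJ-c\}$ of shared components. Then there are invertible maps $\Phi_H$, one for each tensor product $H$ of at most $k$ factors, such that

$$\mathbf Q(\mathbf X')=\Phi_{H'}\,\mathbf Q(\mathbf X)\,\Phi_H^{-1}$$

simultaneously for all tensorizations $\mathbf Q$ of order $k$ from $H$ to $H'$. In particular, the generic rank of any block matrix of such tensorizations is independent of $R$.

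*2) Subspace procedures:* Run a procedure of order $k$ on both data sets. We show by induction that *every* equivalence $\Phi$ of level $k$ maps each stored subspace $S$ onto its counterpart $S'$. The two runs then find the same dimensions and choose the same steps.

The claim holds for $U_n$, which is the kernel of a diagram. It is preserved by sums and intersections. It is preserved by images and preimages, since equivariant linear maps are combinations of diagrams. It is preserved by annihilators, since the inverse transpose of an equivalence is an equivalence.

For tensor products, it is enough to treat $S\otimes H_v$, because $S_1\otimes S_2$ is an intersection of direct sums of such spaces. Extend $\Phi$ to level $2k$ by Lemma 1. For $y\in H_v$ and $\psi\in H_v^*$, define

$$\Psi_w(x)=(1\otimes\psi)\,\Phi_{w\sqcup v}(x\otimes y),\qquad|w|\le k .$$

The family $\Psi$ satisfies (4). For large $\lambda$, both $\Psi+\lambda\Phi$ and $\lambda\Phi$ are equivalences, so $\Psi(S)\subseteq S'$ by induction. As $y$ and $\psi$ are arbitrary, $\Phi$ maps $S\otimes H_v$ into $S'\otimes H_v$. The dimensions agree, so it maps onto it. This completes the induction.

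Using the equivalence that is the identity on $V^{\otimes p}$, we see that a stored subspace of $V^{\otimes p}$ is the same for all generic data. If it equaled $\operatorname{span}\{\mathbf a_r^{\otimes p}\}$ with $R\ge1$, it would contain $\mathbf a^{\otimes p}$ for a dense set of vectors $\mathbf a$, and hence all of $\operatorname{Sym}^pV$. This gives our second main result.

**Theorem 2:** Assume (7) and (12). Every subspace procedure of order $k$ performs the same steps and finds the same dimensions on all generic data (1) with $0\le R\le IJ-c$. Every subspace of $V^{\otimes p}$ or $W^{\otimes p}$ that it stores is independent of these data. In particular, it cannot decide whether a shared component exists, and it cannot compute $\operatorname{span}\{\mathbf a_r^{\otimes p}\}$ for generic data when $1\le R<\binom{I+p-1}{p}$.

Theorem 2 also rules out the usual input to the final EVD, namely $S_p=\operatorname{span}\{(\mathbf a_r\otimes\mathbf b_r)^{\otimes p}\}$ with $p\ge2$. Indeed, $S_3=(S_2\otimes V\otimes W)\cap(V\otimes W\otimes S_2)$, and unwanted factors can be contracted away one at a time. A procedure of order $k$ that computes $S_p$ thus yields $\operatorname{span}\{\mathbf a_r^{\otimes3}\}$ at order $\max(k+1,7)$. When $I=J\ge3$ we always have $R<\binom{I+2}3$, so for $R\ge1$ this order must violate (12).

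### F. A nearly matching upper bound

The following argument uses a classical construction and is included for comparison; see also [8]. Let $I+J-1\le c<IJ$. By symmetry, assume $J\le I$. Put

$$q=\lfloor(c-J)/(I-1)\rfloor,\qquad t=\lceil J/q\rceil .$$

Then $1\le q\le J$ and $3q\ge q+2>c/I$, so $t\le3\kappa+1$. A procedure of order $t+1$ computes

$$S=(\operatorname{Sym}^tV\otimes W)\cap(V^{\otimes(t-1)}\otimes L).$$

This space contains $\mathbf a_r^{\otimes t}\otimes\mathbf b_r$, so it is nonzero if $R\ge1$. It is zero if the bilinear forms vanishing on $L$ generate all forms of bidegree $(t,1)$. For $R=0$ these are $c$ generic forms in variables $x_i,y_j$, so one example suffices.

Split the $y_j$ into $q$ groups of size at most $t$. For a group $y_1,\dots,y_s$, take the $I+s-1$ coefficients in $z$ of $(\sum_ix_iz^i)(\sum_jy_jz^j)$. This uses $q(I-1)+J\le c$ forms in total.

The forms of one group are the entries of $\mathbf T(x)\mathbf y$, where $\mathbf T(x)$ is an $(I+s-1)\times s$ Toeplitz matrix. Give $x_i$ the weight $i^2$. The diagonal product is then the unique lightest term of each maximal minor, and every monomial of degree $s$ arises in this way. So the maximal minors span all forms of degree $s$ in $x$. By Cramer's rule, their products with each $y_j$ lie in the ideal, as required.

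**Proposition 1:** If $I+J-1\le c<IJ$, then a subspace procedure of order at most $3\kappa+2$ decides whether generic data (1) have a shared component. If in addition (7) holds and $\kappa\ge2$, the least order $k^*$ of such a procedure satisfies

$$\frac{\delta\,\kappa}{\sqrt{\log\kappa}}\le k^*\le3\kappa+2 .$$

## IV. Conclusion

We determined the order that basis-independent linear algebra needs to detect generic shared rank-one components. For a fixed number of data sets satisfying (7), with $R\le IJ-c$ and $c\ge I+J-1$, it is $\kappa=IJ/c$ up to a factor $O(\sqrt{\log\kappa})$. Bounded order is thus possible exactly when $c$ is at least a constant fraction of $IJ$. Below the lower bound, neither a new tensorization nor further rounds of subspace computations reveal the shared factors. The same lower bound holds for the CPD with a nonsingular third factor.

The constants were not optimized, so the results are asymptotic in nature. They bound the tensor order of equivariant methods, and are not running time bounds for arbitrary algorithms. We leave open whether the factor $\sqrt{\log\kappa}$ can be removed.
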